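# Choosing the Consensus in Predictive Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that repeatedly predicts the opinions of its users, and thereby influences them, can drive a social network to consensus. We ask whether it can also choose the consensus when every prediction must be calibrated. In the predictive loop of Wu, Abebe and Mendler-Dünner, on large networks of bounded degree, the answer is governed by the sign of an entropic quantity that we call the focusing rate. If the rate is positive, innate opinions are independent and uniform, and platform influence is strong, then reporting true averages over a bounded number of fixed user segments brings everyone close to any desired opinion. Logarithmically many segments hand the consensus to a group of bounded size, and this number is optimal. If the rate is negative, no calibrated platform reaches extreme opinions, however it adapts over time. On lattices and planar networks, any randomness in peer susceptibilities makes the rate positive. On regular networks, the sign changes when the spread of susceptibilities is of the order of the square root of a local spectral gap.

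## 1 Introduction

Predictions on digital platforms influence the opinions on which the next model is trained. Wu, Abebe and Mendler-Dünner (2026) formalize this feedback as a predictive loop around Friedkin–Johnsen peer dynamics. They show that a platform which reproduces past opinions perfectly creates a consensus when its influence is strong. They also show that a platform which keeps issuing a chosen prediction to one user moves the whole population.

These results suggest a division between platforms that report the data and platforms that steer. Real predictors are coarser than the data, so the natural test of faithful reporting is calibration: among the users who receive the prediction 0.7, the average opinion is 0.7. A calibrated prediction has the right mean and stays within the range of the data. The platform's only freedom is to decide who is averaged with whom.

*Is this freedom enough to choose the consensus?* We show that it often is, and we determine when.

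### 1.1 Our work

We associate with a growing sequence of populations a number $\sigma^*$, its focusing rate. It is defined by concave maximization problems that involve only the peer dynamics. There are three main findings.

- *A sign criterion for steering.* If $\sigma^*>0$, a calibrated platform can bring every opinion close to any target. The number of segments, the number of retraining rounds and the required platform susceptibility are all independent of the population size. If $\sigma^*<0$, this is impossible, even for adaptive platforms with any number of segments (Theorem 2).
- *Influence grows exponentially with model size.* When $\sigma^*>0$, some group of $n_0$ out of $n$ individuals can be made to determine the outcome using $O(\log(n/n_0))$ segments. This number and the required strength of performativity are optimal up to constants (Theorem 1).
- *Heterogeneity competes with expansion.* Suppose peer susceptibilities are random with spread $\varepsilon$, and let $\lambda^*$ be the local spectral gap. Then $\sigma^*>0$ when $\varepsilon\gg\sqrt{\lambda^*}$. On regular networks, $\sigma^*<0$ when $\varepsilon\ll\sqrt{\lambda^*}$ (Theorem 3).

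All results hold for any number of peer interaction steps between retrainings. Proofs are in Appendix A.

## 2 Preliminaries and related work

A *population* is a connected simple graph on $[n]$ with edge set $E$ and degrees $d_i\le\Delta$, together with peer susceptibilities $\alpha_i\in[a,1-a]$. The numbers $\Delta\ge2$ and $a>0$ are fixed throughout.

### 2.1 Peer influence

Let $W$ be the transition matrix of simple random walk on the graph, and let $\Lambda=\mathrm{diag}(\alpha_i)$. Running the dynamics of Friedkin and Johnsen (1990) for $K\in\{1,2,\dots,\infty\}$ steps multiplies the initial opinions by the row-stochastic matrix
$$\Psi=\sum_{0\le t<K}(\Lambda W)^t(I-\Lambda)+(\Lambda W)^K,$$
where the last term is absent for $K=\infty$. Golub and Jackson (2010) show that repeated averaging aggregates independent signals correctly exactly when the largest individual influence vanishes. We will see that perfect prediction has this property and that calibrated prediction can destroy it.

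### 2.2 Platform influence

Wu et al. (2026) analyze perfect prediction, mean imputation, and a fixed prediction for one individual. Tsirtsis et al. (2026) show that a network amplifies the bias of an AI system that mediates communication. Acemoglu et al. (2026) add an aggregator with arbitrary training weights to DeGroot learning. They compute the resulting consensus and compare global and local aggregators in a two-group model. In our setting all members of a segment have equal training weight, and the segment's average is shown to exactly those members.

It is known that alternating two unbiased operations can create a drift. This is Parrondo's paradox (Harmer and Abbott, 1999). Closest to our mechanism, Saloff-Coste and Zúñiga (2010, Section 4.2) give two kernels on a path, each with a nearly uniform invariant measure, whose products do not stay nearly uniform. Our contribution is a criterion for arbitrary bounded-degree networks, where one kernel is prescribed and the other must be a conditional expectation.

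### 2.3 Performative prediction

Fixed points of retraining are called performatively stable (Perdomo et al., 2020). Perdomo (2025) shows that predictions can be calibrated to the outcomes they cause and still be undesirable. We ask which outcomes a calibrated platform can select in a network. This is a question about performative power (Hardt et al., 2022) under a calibration constraint.

**Mathematical conventions.** The letters $c,C$ denote positive constants that depend only on $a$ and $\Delta$ and may change from line to line. Graph distance is $d(i,j)$, and $B(o,r)$ is the ball of radius $r$ around $o$. We put
$$b=2\Delta,\qquad g^o_i=b^{-d(o,i)}.$$
Then $|B(o,r)|\le b^r$ and $1\le\|g^o\|_1\le2$, and $g^o$ has mass at most $2^{-r}$ outside $B(o,r)$. The graph Laplacian is $\mathcal L$, and $D(\phi)=\phi^\top\mathcal L\phi=\sum_{ij\in E}(\phi_i-\phi_j)^2$. We write $u=\mathbf 1/n$, $y(S)=\sum_{i\in S}y_i$, and $\mathrm{KL}(y)=\sum_iy_i\log(ny_i)$. Products, powers and inequalities of vectors are entrywise.

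## 3 A model of calibrated platforms

We use the loop of Wu et al. with a common platform susceptibility $\beta\in(0,1]$. Starting from innate opinions $x^{(0)}=x^*\in[0,1]^n$, the platform observes $x^{(t-1)}$ and issues predictions $f^{(t)}$. The next expressed opinions are
$$x^{(t)}=\Psi\big((1-\beta)x^*+\beta f^{(t)}\big).$$

The platform is *calibrated* if, for every $t$ and every predicted value $v$, the average of $x^{(t-1)}$ over $\{i:f_i^{(t)}=v\}$ equals $v$. Equivalently,
$$f^{(t)}=P_t\,x^{(t-1)},$$
where $P_t$ averages over the classes of a partition of $[n]$. We call the classes *segments*. Perfect prediction is the case $P_t=I$. Least squares on a categorical feature is calibrated, and so is a regression tree that predicts leaf means. A general calibrated platform may choose $P_t$ with full knowledge of the population and the history.

### 3.1 Fixed segmentations

If $P_t=P$ for all $t$, then $x^{(t)}=\Gamma_tx^*$, where
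$$\Gamma_t=(1-\beta)\sum_{k<t}\beta^k\Psi Q^k+\beta^t\Psi Q^{t-1}P,\qquad Q=P\Psi. \tag{1}$$
The matrix $\Gamma_t$ is row-stochastic. Its $(i,j)$ entry is the weight of $j$'s innate opinion in $i$'s current opinion.

**Proposition 1 (Consensus and the perfect-prediction baseline).** For every fixed segmentation, $\Gamma_t$ converges to a matrix $\Gamma$, and $x_{\rm PS}=\Gamma x^*$ is performatively stable. This point is a consensus for $\beta=1$ and in the limit $\beta\to1$. Under perfect prediction, every individual has weight at most $\Delta/(a^2n)$ in that consensus.

For independent uniform innate opinions, perfect prediction therefore gives a consensus that converges to $1/2$ in probability. A slightly coarser predictor can behave very differently.

**Example 1 (A ratchet).** Take a path of even order, $K=1$ and $\beta=1$. Let $\alpha_i=0.5$ for odd $i$ and $\alpha_i=0.4$ for even $i$, and use the segments $\{2k-1,2k\}$. On segments, the loop is a birth–death chain. It moves from $k$ to $k+1$ with probability $0.4/4$ and back with probability $0.5/4$. Segment $k$ thus has weight proportional to $0.8^k$. The first forty individuals hold over 98% of the weight, however long the path is.

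## 4 What calibration rules out

For $w\ge0$ and $w'>0$, define
$$\Phi(w,w')=\sum_{i,j}w_i\Psi_{ij}\log\frac{w'_j}{w_i},\qquad \Phi(w)=\Phi(w,w),$$
where terms with $w_i=0$ vanish. To interpret $\Phi(w)$, draw an individual from a probability vector $w$ and trace their opinion back through one round of peer interaction. Then $\Phi(w)>0$ says that the source has, on average, a larger value of $\log w$ than the listener.

### 4.1 A constraint on all calibrated platforms

**Proposition 2 (Feasible influence).** Let $\beta<1$. For every calibrated platform, every $x^*$ and every $t\ge1$, there is a positive probability vector $y$ with
$$\big|\mathrm{Mean}(x^{(t)})-y^\top\Psi x^*\big|\le\beta^t,\qquad \Phi(y)\ge0,\qquad \mathrm{KL}(y)\le\frac{C}{1-\beta}.$$

The function $\Phi$ is concave. Maximizing $y^\top\Psi x^*$ subject to $\Phi(y)\ge0$ is therefore a convex program, and its value bounds the long-run mean opinion under every adaptive calibrated strategy.

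### 4.2 The focusing rate

The uniform vector has $\Phi(u)=0$. What matters for steering is the sign of $\Phi$ on vectors that live near one individual. Call a positive probability vector $w$ *$R$-local at $o$* if $w\le Rg^o$, and for $R\ge1$ put
$$\sigma_R(o)=\sup\{\Phi(w): w\text{ is $R$-local at }o\}.$$
For a sequence of populations of increasing size $n$, the *focusing rate* is
$$\sigma^*=\sup\Big\{\sigma:\ \liminf_n\tfrac1n\,\#\{o:\sigma_R(o)>\sigma\}>0\ \text{ for some }R\Big\}.$$
It is the best value of $\Phi$ that is available locally at a positive fraction of sites. This fraction may be arbitrarily small.

## 5 What calibration permits

### 5.1 Handing the consensus to a small group

Our first theorem concerns a single population and holds for all innate opinions at once.

**Theorem 1 (Takeover).**

1. For all $\sigma,\theta,\delta\in(0,1)$ and $R\ge1$ there is $M=M(\sigma,\theta,\delta,R,a,\Delta)$ with the following property. Suppose that $\sigma_R(o)>\sigma$ for at least $\theta n$ individuals $o$. Let $M\le n_0\le n/M$ and $T=M\log(n/n_0)$. Then there are a set $S$ with $|S|\le n_0$ and a fixed segmentation with at most $T$ segments such that
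$$\sum_{j\in S}(\Gamma_t)_{ij}\ge1-\delta\qquad\text{for all } i\in[n],\ \ t\ge T,\ \ \beta\ge1-1/T.$$
2. In any population, suppose that a fixed segmentation with $L$ segments and $\beta<1$ gives a set $S$ average equilibrium weight $u^\top\Gamma\mathbf 1_S\ge1/2$. Then
$$\log\frac n{|S|}\le C\min\Big\{L,\ \frac1{1-\beta}\Big\}.$$

Taking $n_0=M$, a bounded number of people determine everyone's opinion up to $\delta$.

The construction takes many local vectors with $\Phi>0$, scales the $k$-th by $1/k$, and segments users by the level sets of the pointwise maximum. With this scaling, each segment samples the positions of a local vector $w$ in proportion to $w$. The inequality $\Phi(w)>0$ then passes influence from each segment to those with larger values. Segments collect distant users, so the graph need not contain anything like the path of Example 1. Harmonic weights play a similar role in the embezzling states of van Dam and Hayden (2003).

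### 5.2 Choosing the consensus

Now let innate opinions be independent, so that they are unrelated to positions in the network.

**Theorem 2 (Sign criterion).** Consider a sequence of populations with focusing rate $\sigma^*$. Let innate opinions be independent and uniform on $[0,1]$.

1. Suppose $\sigma^*>0$. For every $\delta>0$ there is $M$, independent of $n$, such that the following holds with probability tending to one. For every target $s\in[0,1]$, some fixed segmentation with at most $M$ segments achieves
$$\max_i|x_i^{(t)}-s|\le\delta\qquad\text{for all }t\ge M,\ \ \beta\ge1-1/M.$$
2. Suppose $\sigma^*<0$, and let $\delta=c(\sigma^*)^2$. There is a subsequence of populations along which, for every $\beta<1$, the following holds with probability tending to one. Every calibrated platform satisfies
$$\delta\le\mathrm{Mean}(x^{(t)})\le1-\delta\qquad\text{whenever }\beta^t\le\delta.$$

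In the first case the platform picks its segments once, after seeing the innate opinions, and from then on reports exact averages. At equilibrium its predictions are calibrated to the opinions they induce, and each is within $2\delta$ of the individual's opinion. An audit of calibration and equilibrium accuracy would pass the platform whichever target it had chosen.

Together, the two cases show that when $\sigma^*\ne0$, adaptivity and model size have no bearing on whether all targets can be reached. The subsequence is needed only because the definition of $\sigma^*$ uses a lower limit.

## 6 Heterogeneity against expansion

To evaluate the sign of $\sigma^*$, let
$$\lambda_r(o)=\min\{D(\phi):\|\phi\|_2=1,\ \phi=0\text{ outside }B(o,r)\}.$$
The *local spectral gap* of a sequence of graphs is
$$\lambda^*=\inf\Big\{\lambda:\ \liminf_n\tfrac1n\,\#\{o:\lambda_r(o)<\lambda\}>0\ \text{ for some }r\Big\}.$$
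As in the simulations of Wu et al., we draw peer susceptibilities at random.

**Theorem 3 (Threshold).** Let the $\alpha_i$ be independent draws from a fixed law on $[a,1-a]$ whose support has diameter $\varepsilon$. Almost surely,
$$\sigma^*\ge c\,\varepsilon^2-C\lambda^*.$$
If the graphs are regular, then also
$$\sigma^*\le C\varepsilon^2-c\,\lambda^*.$$

Indicator functions show that $\lambda^*=0$ if, for every $\eta>0$, a positive fraction of individuals lie in connected groups of bounded size with at most $\eta$ outgoing edges per member. The rest of the network is arbitrary. This covers growing cubes in any lattice $\mathbb Z^d$. It also covers bounded-degree planar graphs, since deleting $\eta n$ vertices splits them into components of size $O(\eta^{-2})$ (Lipton and Tarjan, 1980). On all these networks, *every nondegenerate law of susceptibilities lets a calibrated platform choose the consensus*. Unequal degrees can have the same effect when susceptibilities are identical (Appendix A.7).

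On expanders, $\lambda^*$ is at least the limiting spectral gap, so regular expanders with little heterogeneity fall under the second case of Theorem 2. For them there is also a quantitative guarantee.

**Corollary 1.** Consider a regular graph with Laplacian spectral gap $\lambda$, and susceptibilities that differ by at most $\varepsilon$. For every $\beta<1$, every $x^*$ and every calibrated platform,
$$\big|\mathrm{Mean}(x^{(t)})-\mathrm{Mean}(x^*)\big|\le\frac{C\varepsilon}{\sqrt\lambda}+\beta^t.$$

Wu et al. (Proposition 3) show that perfect prediction preserves the mean on regular graphs when $\varepsilon=0$. Corollary 1 extends this to all calibrated platforms and shows that it is stable on expanders. By Theorems 2 and 3, the extension fails on large tori for every $\varepsilon>0$.

## 7 Discussion

Calibration controls the bias of each prediction, but not the bias that accumulates when predictions alternate with peer interaction. When the focusing rate is positive, choosing the user segments gives the platform control of the outcome.

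The results have limits. They do not decide the boundary case $\sigma^*=0$. They assume bounded degrees and a common platform susceptibility. The steering platform must know the network and the peer susceptibilities. Theorem 2 relies on rare neighborhoods of like-minded users, so its constants are large, and we make no claim about the size of the effect on a particular real network. The convex program of Proposition 2 offers a way to bound that effect from data.

## A Proofs

### A.1 Auxiliary results

The entry $\Psi_{ij}$ is the probability that the following *peer walk* from $i$ ends at $j$. At a vertex $v$, the walk moves to a uniform neighbor with probability $\alpha_v$ and otherwise stops. It also stops after $K$ moves. Its number of moves $\tau$ satisfies $\Pr(\tau\ge t)\le(1-a)^t$.

Telescoping the definition of $\Psi$ gives
$$I-\Psi=\sum_{t<K}(\Lambda W)^t\Lambda(I-W). \tag{2}$$
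Define
$$h=\Psi^\top\mathbf 1-\mathbf 1,\qquad q_i=\frac{\alpha_i}{d_i}\sum_{t<K}\big(\mathbf 1^\top(\Lambda W)^t\big)_i,\qquad p=1+\frac\Delta a.$$

**Lemma 1.**

(a) $\Psi_{ii}\ge a$, and $\Psi_{ij}\ge a^2/\Delta$ for $ij\in E$. For all $i,j$, $\Psi_{ij}\le(\Delta/a^2)\Psi_{ji}$.

(b) $0\le q_i\le1/a$ and $h=-\mathcal Lq$. In particular, the column sums of $\Psi$ are at most $p$.

(c) For every $\phi$, $\sum_{i,j}\Psi_{ij}\,d(i,j)(\phi_i-\phi_j)^2\le CD(\phi)$.

*Proof.* (a) The first two bounds come from walks with zero and one move. The probabilities of a trajectory from $i$ to $j$ and of its reversal have ratio $\alpha_id_j/(\alpha_jd_i)$, times $(1-\alpha_j)/(1-\alpha_i)$ if it has fewer than $K$ moves. This gives the third bound.

(b) The degree vector is invariant under $W$ and dominates $\mathbf 1$. Hence $(\mathbf 1^\top(\Lambda W)^t)_i\le(1-a)^td_i$, which bounds $q$. Multiplying (2) on the left by $\mathbf 1^\top$ gives $h=-\mathcal Lq$.

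(c) We have $\Psi\le\sum_t(1-a)^tW^t$ entrywise, and $(W^t)_{ij}>0$ implies $d(i,j)\le t$. Cauchy–Schwarz along a trajectory and invariance of the degree vector give $\sum_{i,j}d_i(W^t)_{ij}(\phi_i-\phi_j)^2\le2t^2D(\phi)$. Now use $\sum_tt^3(1-a)^t<\infty$. ∎

**Lemma 2.**

(a) $\Phi(w,w')$ is jointly concave and homogeneous of degree one, hence superadditive.

(b) $\Phi(w,w')\le\log p$ for probability vectors. Also $\Phi(g^o)\ge-C$ and $\Phi(2g^o,g^o)\ge-C$. In particular, $|\sigma^*|\le C$.

(c) If $y$ is a positive probability vector and $y'=P\Psi^\top y$ for a segmentation $P$, then $\mathrm{KL}(y')-\mathrm{KL}(y)=\Phi(y,y')$.

(d) For a probability vector $y$ and a nonempty set $S$, $y(S)\log(n/|S|)\le\mathrm{KL}(y)+\log2$.

*Proof.* Part (a) is the log-sum inequality. For (b), Jensen's inequality gives $\Phi(w,w')\le\log\sum_{i,j}\Psi_{ij}w'_j\le\log p$. The lower bounds follow from $\log(g_j^o/g_i^o)\ge-d(i,j)\log b$ and $\mathbb E\tau\le1/a$.

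For (c), the matrix $P$ is symmetric and fixes $\log(ny')$. Thus $\mathrm{KL}(y')=\langle\Psi^\top y,\log(ny')\rangle$, and subtracting $\mathrm{KL}(y)$ gives the claim. For (d), apply the log-sum inequality on $S$ and on its complement, and bound the binary entropy by $\log 2$. ∎

### A.2 Proof of Proposition 1

For $\beta<1$, the series in (1) converges. By Lemma 1(a), $\Psi P$ is irreducible with positive diagonal, so $(\Psi P)^k\to\mathbf 1\pi^\top$ for a probability vector $\pi$. For $\beta=1$ this gives $\Gamma=\mathbf 1\pi^\top$. As $\beta\to1$,
$$\Gamma=(1-\beta)\sum_k\beta^k(\Psi P)^k\Psi\ \longrightarrow\ \mathbf 1\pi^\top\Psi.$$
For each $\beta$, the limit $\Gamma x^*$ is a fixed point of the update by continuity.

If $P=I$, then $\pi^\top\Psi=\pi^\top$. By (2), the vector $z^\top=\pi^\top\sum_{t<K}(\Lambda W)^t\Lambda$ is invariant under $W$, so it is proportional to the degrees. Since $\|z\|_1\le1/a$ and $z\ge a\pi$, we obtain $\pi_i\le\Delta/(a^2n)$. ∎

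### A.3 Proof of Proposition 2

Fix the segmentations $P_1,\dots,P_t$ that the platform actually uses, and set $P_l=I$ for $l\le0$. Define positive probability vectors
$$y_0=u,\qquad y_{k+1}=P_{t-k}\Psi^\top y_k,\qquad y=(1-\beta)\sum_{k\ge0}\beta^ky_k,\qquad y'=(1-\beta)\sum_{k\ge0}\beta^ky_{k+1}.$$
Unrolling the dynamics gives
$$u^\top x^{(t)}=(1-\beta)\sum_{k<t}\beta^ky_k^\top\Psi x^*+\beta^ty_t^\top x^*,$$
which is within $\beta^t$ of $y^\top\Psi x^*$.

Let $H_k=\mathrm{KL}(y_k)$ and $H=(1-\beta)\sum_k\beta^kH_k$. Lemma 2(b,c) gives $H_k\le k\log p$. By convexity,
$$\mathrm{KL}(y)\le H\le\frac{\beta\log p}{1-\beta}. \tag{3}$$
Lemma 2(a,c) and $H_0=0$ give
$$\beta\,\Phi(y,y')\ge(1-\beta)\sum_k\beta^{k+1}(H_{k+1}-H_k)=(1-\beta)H.$$
Finally, $y=(1-\beta)u+\beta y'$ and $\Phi(y,u)=-\mathrm{KL}(y)$. Concavity in the second argument yields
$$\Phi(y)\ge(1-\beta)\big(H-\mathrm{KL}(y)\big)\ge0.\qquad∎$$

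### A.4 Proof of Theorem 1

We prove a version of the first part that leaves some freedom in choosing the winning group.

**Lemma 3.** Under the hypothesis of Theorem 1(1), there are a number $\theta_0>0$ and an integer $M_0$, depending only on $\sigma,\theta,\delta,R,a,\Delta$, and a set $O$ of at least $\theta_0n$ individuals, with the following property. Let $1\le m\le n/M_0$ be an integer, and list $O$ in any order as $o_m,o_{m+1},\dots,o_N$. Put
$$T=M_0\log(n/m),\qquad S=\bigcup_{k\le M_0m}B(o_k,M_0).$$
Then some fixed segmentation with at most $T$ segments satisfies $\Gamma_t\mathbf 1_S\ge(1-\delta)\mathbf 1$ for all $t\ge T$ and $\beta\ge1-1/T$.

*Proof.* Constants in this proof may depend on the listed parameters, but not on $n$ or $m$. We choose $M_0$ last, so we may assume that $n/m$ exceeds any such constant.

**Step 1: many similar local vectors.** For each of the $\theta n$ given sites $o$, choose an $R$-local vector with $\Phi>\sigma$. Mix it with a small fixed proportion of $g^o/\|g^o\|_1$. By Lemma 2(a,b), after enlarging $R$ we obtain probability vectors $w^o$ with
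$$R^{-1}g^o\le w^o\le Rg^o,\qquad\Phi(w^o)\ge\sigma/2.$$
For $\kappa\in(0,1]$ define
$$F^o_i=\sum_j\Psi_{ij}\,(w_i^o/w_j^o)^\kappa.$$
If the peer walk from $i$ ends at $j$, then $X=\log(w^o_j/w^o_i)$ satisfies $|X|\le2\log R+\tau\log b$. We use $e^{-\kappa X}\le1-\kappa X+\kappa^2X^2e^{\kappa|X|}$ and the geometric tail of $\tau$. For a small constant $\kappa$, and with $\rho=\kappa\sigma/16$, they give
$$F_i^o\le2\quad\text{for all }i,\qquad\sum_iw_i^oF_i^o\le1-4\rho. \tag{4}$$

Fix $r$ such that $\eta:=R2^{-r}\le\rho^2/20$. Each $w^o$ has mass at least $1-\eta$ in $B(o,r)$. Greedily keep at least $\theta n/b^{2r}$ sites whose $r$-balls are disjoint. Enumerate each ball as $i_1(o),\dots,i_\ell(o)$, where $\ell\le b^r$.

By the pigeonhole principle, there is a set $O$ of at least $\theta_0n$ of these sites that share the same $\ell$ and satisfy
$$|w^o_{i_e(o)}-\bar w_e|\le\eta/\ell,\qquad|F^o_{i_e(o)}-\bar F_e|\le\eta\qquad(o\in O,\ e\le\ell).$$
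Here $\bar w_e$ and $\bar F_e$ are the values for one member of $O$. In particular,
$$\sum_e\bar w_e\ge1-\eta,\qquad\sum_e\bar w_e\bar F_e\le1-4\rho,\qquad\bar w_e\ge R^{-1}b^{-r}. \tag{5}$$

**Step 2: the segments.** Note that $\theta_0n\le N\le2n$. Define
$$z_i=\min_{m\le k\le N}\frac{k}{w_i^{o_k}}\ \ge m.$$
Let $k(i)$ attain the minimum, and write $F_i=F_i^{o_{k(i)}}$. Put $s_l=m(1+\rho)^l$, and let $L$ be the largest integer with $s_{L+1}\le N$. Then $s_L\ge N/4$ and $L=O(\log(n/m))$.

Segment $l$ is $\{s_l\le z<s_{l+1}\}$ for $0\le l<L$, and segment $L$ is $\{z\ge s_L\}$. Empty segments are dropped. Let $U_i=(s_l/m)^\kappa$ on segment $l$, so that $U\le(z/m)^\kappa$.

Using the index $k=k(i)$ in the definition of $z_j$ shows that $z_j\le z_i\,w_i^{o_k}/w_j^{o_k}$ for all $j$. Hence
$$(\Psi U)_i\le(z_i/m)^\kappa F_i. \tag{6}$$

**Step 3: the composition of a segment.** Let $M_1=b^r\max\{R,1/\eta\}$. We may assume $s_L\ge M_1m$. For $M_1m\le s\le s_L$, put $Z=\{s\le z<(1+\rho)s\}$. We claim that
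$$|Z|\ge\rho s/2,\qquad\sum_{i\in Z}F_i\le(1-3\rho)|Z|. \tag{7}$$

Call $i$ *exceptional* if $k/w_i^{o_k}<2s$ for some $k$ with $d(o_k,i)>r$. At distance $d$, this forces $k<2sRb^{-d}$. The number of exceptional individuals is therefore at most
$$\sum_{d>r}\Delta^d\cdot2sRb^{-d}=2\eta s.$$

Let $Z'$ consist of the individuals $i$ that lie in some ball $B(o_k,r)$ and satisfy $s\le k/w_i^{o_k}<(1+\rho)s$. The index $k$ is unique because the balls are disjoint. A non-exceptional individual belongs to $Z$ exactly when it belongs to $Z'$, and in that case $k(i)=k$.

Fix a position $e$. The individual $i=i_e(o_k)$ belongs to $Z'$ exactly when
$$s\,w^{o_k}_i\le k<(1+\rho)s\,w_i^{o_k}.$$
By (5), the interval $[s\bar w_e,(1+\rho)s\bar w_e)$ lies in $[m,N]$. The number of such $k$ thus differs from $\rho s\bar w_e$ by at most $3\eta s/\ell+1\le4\eta s/\ell$.

Sum over $e$, use (4) and (5), and account for the exceptional individuals. This gives $|Z'|\le s$ and
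$$|Z|\ge\rho s-7\eta s,\qquad\sum_{i\in Z}F_i\le\rho s(1-4\rho)+13\eta s.$$
Since $20\eta\le\rho^2$, the claim (7) follows.

**Step 4: drift.** We establish a Foster–Lyapunov inequality for $Q=P\Psi$, treating three kinds of segments.

- If $l<L$ and $s_l\ge M_1m$, then (6) and (7) give $QU\le(1+\rho)(1-3\rho)U\le(1-2\rho)U$ on segment $l$.
- In segment $L$, the same bound holds for the average of $\Psi U$ over $\{s_L\le z<s_{L+1}\}$. This set has at least $\rho\theta_0n/8$ members. On the rest of the segment $\Psi U\le U$, since $U$ is maximal there. Hence $QU\le(1-\rho')U$ with $\rho'=\rho^2\theta_0/4$.
- If $s_l<M_1m$, then (4) and (6) give $QU\le4M_1$ on segment $l$.

Thus $QU\le(1-\rho')U+4M_1\mathbf 1$. Since $U_i\le2n/m$, iteration yields
$$Q^kU\le M_2\mathbf 1\quad\text{for }k\ge k_0,\qquad\text{where } M_2=1+\frac{4M_1}{\rho'},\quad k_0=\Big\lceil\frac{\log(2n/m)}{\rho'}\Big\rceil.$$

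Let $V=\{U>2M_2/\delta\}$. Then $Q^k\mathbf 1_V\le(\delta/2)\mathbf 1$ for $k\ge k_0$. Also $P\mathbf 1_V=\mathbf 1_V$, because $V$ is a union of segments. By (1), for $t>k_0$ and $1-\beta\le\delta/(2k_0)$,
$$\Gamma_t\mathbf 1_V\le\big((1-\beta)k_0+\delta/2\big)\mathbf 1\le\delta\mathbf 1.$$

It remains to locate the complement of $V$. As $n/m$ is large, $V$ contains segment $L$. Every $i\notin V$ therefore has $z_i\le M_3m$, where $M_3=2(2M_2/\delta)^{1/\kappa}$. For $k=k(i)$, this implies $k\le M_3m$ and $w_i^{o_k}\ge1/M_3$. Hence $d(o_k,i)\le\log_b(RM_3)$, and $i\in S$ once $M_0$ is large enough. ∎

*Proof of Theorem 1(1).* Apply Lemma 3 with $m=\lfloor n_0/(M_0b^{M_0})\rfloor$. Then $|S|\le n_0$. For large $M$ we have $1\le m\le n/M_0$ and $M_0\log(n/m)\le M\log(n/n_0)$. ∎

*Proof of Theorem 1(2).* Let $y=(1-\beta)\sum_k\beta^k(P\Psi^\top)^ku$, so that $\Gamma^\top u=\Psi^\top y$. The argument for (3) applies to $y$. Lemma 2(b,c), used with the identity segmentation, then gives $\mathrm{KL}(\Psi^\top y)\le(\log p)/(1-\beta)$. By Lemma 2(d), $\log(n/|S|)\le C/(1-\beta)$.

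The vector $y=(1-\beta)u+\beta P\Psi^\top y$ takes at most $L$ values. Let $v>v'$ be consecutive values, and let $A=\{y\ge v\}$. This set is a union of segments and satisfies $y(A)\ge u(A)$. Hence $(\Psi^\top y)(A)\ge y(A)$, which implies
$$v'\sum_{i\notin A,\,j\in A}\Psi_{ij}\ \ge\ v\sum_{i\notin A,\,j\in A}\Psi_{ji}.$$
The sums are positive by connectivity, so Lemma 1(a) gives $v\le(\Delta/a^2)v'$. Since $\min_i y_i\le1/n$,
$$\tfrac12\le(\Psi^\top y)(S)\le p\,(\Delta/a^2)^{L-1}\,|S|/n.\qquad∎$$

### A.5 Proof of Theorem 2

**Positive rate.** We may assume $\delta<1$. For large $n$, the hypothesis of Lemma 3 holds with fixed $\sigma,\theta,R$. The set $O$ does not depend on the opinions. Choose at least $\theta_0n/b^{2M_0}$ members of $O$ whose $M_0$-balls are disjoint.

Divide $[0,1]$ into $\lceil1/\delta\rceil$ equal intervals. For a given interval, each chosen ball has all its innate opinions in that interval with probability at least $(\delta/2)^{b^{M_0}}$, independently of the other balls. So there is a constant $\zeta\in(0,1)$ such that, with probability tending to one, every interval has at least $\zeta n$ such balls.

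Given $s$, take an interval containing it and list the corresponding centers first. Apply Lemma 3 with $m=\lfloor\zeta n/M_0\rfloor$. All innate opinions in $S$ are within $\delta$ of $s$, so $|x_i^{(t)}-s|\le2\delta$ for all $i$, whenever $t\ge T$ and $\beta\ge1-1/T$. The quantity $T=M_0\log(n/m)$ is bounded in $n$. Replacing $\delta$ by $\delta/2$ proves the first part.

**Negative rate.** The function $\sigma_R$ is nondecreasing in $R$. By a diagonal argument, there is a subsequence along which, for every $R$, only $o(n)$ sites have $\sigma_R(o)>\sigma^*/2$. We work along this subsequence.

Fix $\beta<1$ and put $\eta=2b\delta/a$. We may assume $\eta\le1/4$. Let $r$ be a large integer, to be chosen below, and let $R=2b^r$.

Let $A=\{i:x_i^*>1-1/b\}$, and consider the components of the subgraph induced by $A$. Call $i$ *bad* if $\sigma_R(i)>\sigma^*/2$, or if $i\in A$ and its component leaves $B(i,r)$. Counting self-avoiding paths shows that the latter event has probability at most $(\Delta/b)^r=2^{-r}$. It depends only on opinions in $B(i,r+1)$. By Chebyshev's inequality, with probability tending to one there are at most $2^{1-r}n$ bad individuals. We work on this event.

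Suppose that some calibrated platform has $\mathrm{Mean}(x^{(t)})>1-\delta$ with $\beta^t\le\delta$. Proposition 2 gives a vector $y$ with $y^\top\Psi x^*\ge1-2\delta$ and $\Phi(y)\ge0$. By (3) and Lemma 2(d), we can choose $r$, depending only on $\beta,\eta,a,\Delta$, so that the bad individuals have $y$-mass at most $\eta$.

Run the peer walk from a random start $I\sim y$, and let $J$ be its endpoint. Markov's inequality gives $\Pr(J\notin A)\le2b\delta$. On its first visit outside $A$, the walk stops with probability at least $a$. So it makes such a visit with probability at most $\eta$.

Call a component *good* if it contains an individual that is not bad. Let $\Omega$ be the event that the whole walk lies in one good component. We have shown that $\Pr(\Omega^c)\le2\eta$.

For each good component $Y$, define
$$G^Y=\sum_{j\in Y}y_jg^j,\qquad w^Y=y\mathbf 1_Y+2\eta G^Y.$$
We bound $\sum_Y\Phi(w^Y)$ from both sides.

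*Upper bound.* Let $o\in Y$ not be bad. Then $Y\subseteq B(o,r)$, so $y\mathbf 1_Y\le G^Y\le b^ry(Y)g^o$. Also $\|w^Y\|_1\ge y(Y)$. Hence $w^Y/\|w^Y\|_1$ is $R$-local at $o$. As $\sigma^*<0$,
$$\sum_Y\Phi(w^Y)\le\frac{\sigma^*}2\sum_Yy(Y)\le\frac{\sigma^*}2(1-2\eta)\le\frac{\sigma^*}4. \tag{8}$$

*Lower bound.* By Lemma 2(a,b),
$$\Phi(w^Y)\ge\Phi(y\mathbf 1_Y,\ y\mathbf 1_Y+\eta G^Y)+\Phi(2\eta G^Y,\eta G^Y),$$
and the last term is at least $-C\eta\,y(Y)$. The $j$-th entry of $y\mathbf 1_Y+\eta G^Y$ is at least $y_j$ if $j\in Y$. For all $j$ and all $i\in Y$, it is at least $\eta y_ib^{-d(i,j)}$. Therefore
$$\sum_Y\Phi(w^Y)\ge\mathbb E\Big[\mathbf 1_\Omega\log\frac{y_J}{y_I}\Big]-\mathbb E\Big[\mathbf 1_{\Omega^c}\Big(\log\frac1\eta+\tau\log b\Big)\Big]-C\eta.$$
The second expectation is at most $C\sqrt\eta$ by Cauchy–Schwarz. For the first, use $\log z\le\sqrt z$ and $\mathbb E[y_J/y_I]=\sum_{i,j}\Psi_{ij}y_j\le p$ to get
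$$\mathbb E\Big[\mathbf 1_\Omega\log\frac{y_J}{y_I}\Big]=\Phi(y)-\mathbb E\Big[\mathbf 1_{\Omega^c}\log\frac{y_J}{y_I}\Big]\ge-\sqrt{2\eta p}.$$
Thus $\sum_Y\Phi(w^Y)\ge-C\sqrt\eta$, with $C$ independent of $r$ and $\beta$.

This contradicts (8) when $\delta=c(\sigma^*)^2$ and $c$ is small. The lower bound on the mean follows by replacing opinions $x$ with $\mathbf 1-x$. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

For $v,v'>0$, put $\mathrm{kl}(v,v')=v\log(v/v')-v+v'$. Expanding the definition of $\Phi$ gives
$$\Phi(w)=\langle h,w\rangle-\sum_{i,j}\Psi_{ij}\,\mathrm{kl}(w_i,w_j),\qquad\langle h,w\rangle=-\sum_{ij\in E}(q_i-q_j)(w_i-w_j). \tag{9}$$
We also use the elementary bounds
$$(\sqrt v-\sqrt{v'})^2\le\mathrm{kl}(v,v')\le C\big(1+|\log(v/v')|\big)(\sqrt v-\sqrt{v'})^2. \tag{10}$$
The first follows from $\log z\le z-1$ at $z=\sqrt{v'/v}$. For the second, the ratio of the two sides is a continuous function of $v/v'$ with finite limits at $0$, $1$ and $\infty$.

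**Upper bound.** Let the graph be regular and let all $\alpha_i$ lie in $[\alpha_-,\alpha_+]$, where $\alpha_+-\alpha_-\le\varepsilon$. Then $\mathbf 1^\top W=\mathbf 1^\top$, so the entries of $\mathbf 1^\top(\Lambda W)^t$ lie in $[\alpha_-^t,\alpha_+^t]$. Hence
$$|q_i-q_j|\le\sum_{t\ge1}(\alpha_+^t-\alpha_-^t)\le\varepsilon/a^2.$$
For a probability vector $w$, Cauchy–Schwarz gives $\sum_{ij\in E}|w_i-w_j|\le\sqrt{2\Delta D(\sqrt w)}$. By (9), (10) and Lemma 1(a),
$$\Phi(w)\le C\varepsilon\sqrt{D(\sqrt w)}-\frac{2a^2}\Delta D(\sqrt w)\le C\varepsilon^2-cD(\sqrt w). \tag{11}$$

If $w$ is $R$-local at $o$, truncating $\sqrt w$ to $B(o,r)$ changes it by at most $(R2^{-r})^{1/2}$ in Euclidean norm. So $\lambda_r(o)\le D(\sqrt w)+o(1)$ as $r\to\infty$, uniformly for fixed $R$. By (11), every $\sigma<\sigma^*$ satisfies $c\lambda^*\le C\varepsilon^2-\sigma$. This proves the upper bound.

**Corollary 1.** Take $y$ from Proposition 2. Since $\Phi(y)\ge0$, (11) gives $D(\sqrt y)\le C\varepsilon^2$. Both $\sqrt y$ and $\sqrt u$ are nonnegative unit vectors, so
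$$\|y-u\|_1^2\le4\|\sqrt y-\sqrt u\|_2^2\le8\big(1-\langle\sqrt y,\sqrt u\rangle^2\big)\le8D(\sqrt y)/\lambda.$$
Moreover $|u^\top\Psi x^*-u^\top x^*|\le\|h\|_\infty\le C\varepsilon$, and $\lambda\le2\Delta$. The corollary follows. ∎

**Lower bound.** Fix $\lambda>\lambda^*$. Choose $r$ such that $\lambda_r(o)<\lambda$ for a fraction of sites that stays bounded away from zero. Fix such a site $o$ and a nonnegative minimizer $\phi$.

*Step 1: smoothing.* Let $\psi=(I+\mathcal L/(b\Delta))^{-1}\phi$ and $v=\psi^2/\|\psi\|_2^2$. The spectral theorem gives $\|\psi\|_2\ge1/2$ and $D(\psi)\le D(\phi)$. Hence $D(\sqrt v)\le4\lambda$.

The inverse matrix equals $\frac b{b+1}\sum_{k\ge0}(b+1)^{-k}(I-\mathcal L/\Delta)^k$, and $I-\mathcal L/\Delta$ is stochastic. Its $(i,j)$ entry is therefore positive and at most $b^{-d(i,j)}$. It follows that $0<v\le4b^{4r}g^o$. The equation
$$(b\Delta+d_i)\psi_i=b\Delta\phi_i+\sum_{j:ij\in E}\psi_j$$
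shows that $v_j\le Cv_i$ on edges. Note that $v$ does not depend on the susceptibilities.

*Step 2: a test vector.* For a constant $0<\gamma\le a/2$, let $w_i=v_i(1-\gamma q_i)$, so that $v/2\le w\le v$. Put
$$\mathcal J=\sum_{ij\in E}(v_i+v_j)(q_i-q_j)^2.$$
We have
$$w_i-w_j=-\gamma\,\frac{v_i+v_j}2(q_i-q_j)+\Big(1-\gamma\,\frac{q_i+q_j}2\Big)(v_i-v_j).$$
By (9) and Cauchy–Schwarz, $\langle h,w\rangle\ge\gamma\mathcal J/2-\sqrt{8\lambda\mathcal J}$.

Next, $D(\sqrt w)\le2D(\sqrt v)+\gamma^2\mathcal J$ and $|\log(w_i/w_j)|\le Cd(i,j)$. By (10) and Lemma 1(c),
$$\sum_{i,j}\Psi_{ij}\,\mathrm{kl}(w_i,w_j)\le C(\lambda+\gamma^2\mathcal J).$$
Choosing $\gamma$ small gives $\Phi(w)\ge c\mathcal J-C\lambda$. Since $h=-\mathcal Lq$, we also have $\sum_iv_ih_i^2\le\Delta\mathcal J$. Normalizing $w$ yields, with $R=8b^{4r}$ and for all susceptibilities,
$$\sigma_R(o)\ge c\sum_iv_ih_i^2-C\lambda. \tag{12}$$

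*Step 3: heterogeneity.* If $\varepsilon=0$, (12) already suffices. Otherwise let $\alpha_-<\alpha_+$ be the endpoints of the support.

Lower one susceptibility $\alpha_i$ from $\alpha_+$ to $\alpha_-$, and couple the two peer walks with the same random choices. They separate only when the walk with the lower value stops at $i$. So no entry of column $i$ of $\Psi$ decreases. From the start $i$, the walks separate at once with probability $\varepsilon$, and the moving walk then stops at a neighbor with probability at least $a$. Thus $h_i$ increases by at least $a\varepsilon$.

For a uniformly random configuration in $\{\alpha_-,\alpha_+\}^n$, conditioning on the other coordinates now gives $\mathbb Eh_i^2\ge a^2\varepsilon^2/4$. Hence some configuration $\alpha^o\in\{\alpha_-,\alpha_+\}^n$ has $\sum_iv_ih_i^2\ge a^2\varepsilon^2/4$.

The $t$-th term of $q_i$ is at most $(1-a)^t$. It depends only on susceptibilities in $B(i,t)$, and it is $(t+1)$-Lipschitz in them for the maximum norm. The tails of $v$ are uniformly small by Step 1. Consequently there is $r'$, independent of $n$ and $o$, such that
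$$\sum_iv_ih_i^2\ge a^2\varepsilon^2/8\qquad\text{whenever }|\alpha_j-\alpha_j^o|\le1/r'\text{ for all }j\in B(o,r').$$

Under the given law, this condition has probability bounded away from zero, because $\alpha_\pm$ lie in the support. It is independent across disjoint balls. Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, it holds at a fixed positive fraction of sites for all large $n$. By (12), $\sigma^*\ge c\varepsilon^2-C\lambda$. Letting $\lambda$ decrease to $\lambda^*$ along a sequence completes the proof. ∎

### A.7 An example with identical susceptibilities

Attach one leaf to each vertex of a long cycle, and let $\alpha_i=\alpha$ for all $i$. These graphs have $\lambda^*=0$. By reversibility of $W$, the vector $q$ equals $\alpha\sum_{t<K}(\alpha W)^t$ applied to $(1/d_i)_i$.

On vectors that are constant on the leaves and constant on the cycle, $W$ multiplies the difference of the two values by $-1/3$. Since $h=-\mathcal Lq$, every individual has
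$$|h_i|=\frac{2\alpha}3\sum_{t<K}(-\alpha/3)^t\ge\frac{4\alpha}9.$$
By (12), $\sigma^*>0$. A calibrated platform can therefore choose the consensus in this population too.
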